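# Bayesian Model Averaging and the Information Matrix Ridge Prior: An Asymptotic Identity for Gaussian Designs with *p* ≫ *n*

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates far outnumber observations, a Bayesian can either average over submodels or regularize the full model. Gupta and Ibrahim (2009) proposed the Information Matrix Ridge (IMR) prior for the second purpose, and found that it predicted about as well as Bayesian model averaging (BMA) with g-priors. We prove an asymptotic identity between the two. We assume that the columns of the design are independent Gaussian vectors with a common well-conditioned covariance, that $p/n\to\infty$, that the prior scale is fixed, and that the prior on model size is uniform up to subexponential factors. For logistic, probit and known-variance linear regression with g-priors, the BMA log marginal likelihood then equals, up to $o(n)$, an IMR log marginal likelihood maximized over the ridge parameter and over a sparse shift that costs $\log(p/n)$ per coordinate. This holds simultaneously for all responses of norm $O(\sqrt n)$, with no true model assumed. For dense signals the shift disappears, and nearly optimal empirical Bayes IMR fits determine the fitted values and posterior model size of BMA. The marginal likelihood identity also holds for the non-Gaussian logistic Information Matrix prior, provided that the mean square linear predictor is bounded and models are weighted by their normalizing constants. In the isotropic linear model with equal effect sizes, we find the exact sparsity threshold below which BMA has an exponentially larger marginal likelihood.

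**Keywords:** Empirical Bayes; Fisher information; g-prior; Marginal likelihood; Model averaging; Phase transition

## 1 Introduction

There are two standard Bayesian treatments of a regression with far more covariates ($p$) than observations ($n$). The first places a default prior, such as the g-prior of Zellner (1986), on each identifiable submodel and averages over submodels. The second keeps all covariates and uses a proper shrinkage prior. For generalized linear models (GLMs) with Fisher information $I(\beta)$, Gupta and Ibrahim (2009) introduced the Information Matrix (IM) prior and its ridge version,

$$\pi_{IMR}(\beta)\propto|I(\beta)+\lambda I_p|^{1/2}\exp\Big\{-\frac1{2c_0}\beta'(I(\beta)+\lambda I_p)\beta\Big\}.\tag{1.1}$$

The IM prior is the case $\lambda=0$, and it reduces to the g-prior when $I(\beta)$ is constant. The ridge was added because $I(\beta)$ is singular when $p>n$. In their experiments, a single fit with (1.1) predicted about as well as BMA with g-priors, at a small fraction of the computing time.

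This raises four questions. (i) Is there a derivation of the form (1.1)? (ii) When can one such fit replace an average over exponentially many models? (iii) Which $\lambda$ should then be used? (iv) What does averaging gain when the two differ?

Existing theory for BMA addresses other situations. Contraction and selection results assume a sparse truth (Castillo, Schmidt-Hieber, and van der Vaart (2015), Yang, Wainwright, and Jordan (2016), Li and Lu (2026)). The exact asymptotics of Barbier et al. (2019), Reeves, Xu, and Zadik (2019), and Luneau, Barbier, and Macris (2020) concern designs with independent entries and data generated from a known, design-independent prior. Averages of subset regressions have been linked to ridge regression by Leamer and Chamberlain (1976) and LeJeune, Javadi, and Baraniuk (2020), but with weights that do not depend on the response. Posterior weights do depend on it, and can concentrate on an exponentially small fraction of the models.

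We answer (i)–(iv) for Gaussian designs with $p/n\to\infty$ and fixed $c_0$, under the conditions of Section 2. To exponential order, summing IM priors over submodels produces the kernel (1.1), including its determinant, with the same $\lambda$ in both places. The average chooses $\lambda$ by maximizing the marginal likelihood, a rule that Gupta and Ibrahim proposed for future study. The only other effect of averaging, at this order, is to center the ridge at a sparse vector. Sparse-plus-dense models have been proposed as modeling devices by Zhou, Carbonetto, and Stephens (2013) and Chernozhukov, Hansen, and Liao (2017). Here one arises from ordinary variable selection.

## 2 IM Priors and Model Averaging for Generalized Linear Models

Let $X$ be the $n\times p$ design and $\eta=X\beta$. We take the dispersion as known and write the log-likelihood as $\ell(\eta)$, normalized so that $\ell(0)=0$. Let

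$$I(\beta)=X'\Omega(X\beta)X,\qquad\Omega(\eta)=\operatorname{diag}\{\omega(\eta_i)\}.$$

The weight $\omega$ need not come from the same GLM as $\ell$. In particular, a constant $\omega$ gives the g-prior for any likelihood. We write $\|\cdot\|$ for the Euclidean norm, $\|\mu\|_0$ for the number of nonzero entries of $\mu$, and $B_R=\{\eta:\|\eta\|\le R\sqrt n\}$.

### 2.1 The two marginal likelihoods

For $\gamma\subset\{1,\dots,p\}$ with $|\gamma|\le n$, let $X_\gamma$ and $I_\gamma(b)$ be the design and information matrix of the submodel. Its IM kernel is

$$\pi_\gamma(b)=(2\pi c_0)^{-|\gamma|/2}|I_\gamma(b)|^{1/2}\exp\Big\{-\frac1{2c_0}b'I_\gamma(b)b\Big\}.$$

Given probabilities $q_0,\dots,q_n$ for the model size, define

$$A(\ell)=\sum_{|\gamma|\le n}q_{|\gamma|}\binom p{|\gamma|}^{-1}\int 1_{B_R}(X_\gamma b)\,e^{\ell(X_\gamma b)}\pi_\gamma(b)\,db.\tag{2.1}$$

The IMR kernel with its ridge centered at $\mu\in\mathbb R^p$ is

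$$\pi_{\lambda,\mu}(\beta)=(2\pi c_0)^{-p/2}|I(\beta)+\lambda I_p|^{1/2}\exp\Big\{-\frac{\beta'I(\beta)\beta+\lambda\|\beta-\mu\|^2}{2c_0}\Big\},$$

so that $\mu=0$ gives (1.1). We allow $\lambda=\infty$, meaning a point mass at $\mu$ of weight $\exp\{-\mu'I(\mu)\mu/(2c_0)\}$. Put

$$J(\ell;\lambda,\mu)=\int1_{B_R}(X\beta)\,e^{\ell(X\beta)}\pi_{\lambda,\mu}(\beta)\,d\beta.\tag{2.2}$$

We treat two cases.

**The g-prior case.** Here $\omega$ is constant and $R=\infty$. Both $\pi_\gamma$ and $\pi_{\lambda,0}$ are probability densities. Thus $A(\ell)$ and $J(\ell;\lambda,0)$ are the usual BMA and IMR Bayes factors against $\beta=0$.

**The truncated case.** Here $\omega$ may vary, and $R<\infty$ is arbitrary but fixed. The joint prior on $(\gamma,b)$ is proportional to the integrand of (2.1) at $\ell=0$, including the size weights. Each model is therefore also weighted by the normalizing constant of its truncated IM kernel. The Bayes factor is $A(\ell)/A(0)$, and our results apply to both terms.

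### 2.2 Conditions

**(C1)** $n\to\infty$ and $p/n\to\infty$. The columns of $X$ are independent $N_n(0,K)$, and the eigenvalues of $K$ are bounded away from $0$ and $\infty$.

**(C2)** The constant $c_0>0$ and the function $\omega$ are fixed. The latter is positive and continuously differentiable, and $\omega(t)$, $\omega'(t)/\omega(t)$ and $t\omega'(t)$ are bounded.

**(C3)** $\max_k|\log q_k|=o(n)$.

**(C4)** The log-likelihood belongs to a nonrandom family $\mathcal L_n$ whose members satisfy $\ell(0)=0$ and $\ell(\eta)\le L\sqrt n\|\eta\|$. On each $B_a$ they are $L_a\sqrt n$-Lipschitz. For all $a,\epsilon>0$, the family has an $\epsilon n$-net of size at most $e^{C_{a,\epsilon}n}$ in the supremum norm on $B_a$.

In (C1), $K$ describes similarity between units, as a kinship matrix does. Condition (C2) covers constant weights and the logistic weight $e^t/(1+e^t)^2$. Condition (C3) includes the uniform prior on model size (Scott and Berger (2010)), restricted to identifiable models.

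Condition (C4) holds for logistic and probit regression with all $2^n$ response vectors, and for the linear model with all $\|y\|\le L\sqrt n$. It still holds if any subset of the responses is missing. Units to be predicted can therefore be included as rows of $X$.

## 3 IM Ridge Priors as Limits of Model Averaging when *p* ≫ *n*

All proofs are in the Appendices.

### 3.1 The marginal likelihood

Define

$$\Lambda(\ell;\lambda,\mu)=\log J(\ell;\lambda,\mu)-\|\mu\|_0\log(p/n),\qquad\Lambda^*(\ell)=\sup_{0<\lambda\le\infty,\ \mu\in\mathbb R^p}\Lambda(\ell;\lambda,\mu).$$

**Theorem 1**—*Under (C1)–(C4), in both the g-prior case and the truncated case,*

$$\sup_{\ell\in\mathcal L_n}\big|\log A(\ell)-\Lambda^*(\ell)\big|=o_P(n).\tag{3.1}$$

The probability refers to $X$ alone. The response may be chosen in any way after $X$ is seen. The formula for $\Lambda^*$ does not involve the unknown $K$.

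**Corollary 1.1:** *Under the same conditions, $\log A(\ell)\ge\sup_\lambda\log J(\ell;\lambda,0)-o_P(n)$, uniformly over $\mathcal L_n$.*

The ridge determinant in (3.1) comes from the identity $|I+\Sigma|=\sum_ke_k(\Sigma)$, where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. Roughly, the models of size $k$ supply the $k$-th term. Their coefficients have a typical norm $r$, which determines the ridge through $\lambda=c_0p/r^2$.

### 3.2 Fitted values and model size

Fix a Lipschitz function $g$, such as the inverse link, and apply it componentwise. Let $\hat g_{BMA}\in\mathbb R^n$ be the BMA posterior mean of $g(X\beta)$. Let $\hat g_{\lambda,\mu}$ be the posterior mean under $\pi_{\lambda,\mu}$. For constant $\omega$, the effective degrees of freedom are

$$\operatorname{df}(\lambda)=\operatorname{tr}\{\omega X'X(\omega X'X+\lambda I_p)^{-1}\}.$$

The supremum $\Lambda^*$ may be nearly attained at several points, so we put

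$$\mathcal N_\delta=\{(\lambda,\mu):\Lambda(\ell;\lambda,\mu)\ge\Lambda^*(\ell)-\delta n\}.$$

**Theorem 2**—*Assume (C1)–(C4) in the g-prior case, with every $\ell\in\mathcal L_n$ concave. For each $\delta>0$, the following hold uniformly over $\mathcal L_n$.*

i. *The distance from $\hat g_{BMA}$ to the convex hull of $\{\hat g_{\lambda,\mu}:(\lambda,\mu)\in\mathcal N_\delta\}$ is $o_P(\sqrt n)$.*

ii. *With BMA posterior probability $1-o_P(1)$, the model size $|\gamma|$ is within $\delta n$ of $\operatorname{df}(\lambda)$ for some $(\lambda,\mu)\in\mathcal N_\delta$.*

### 3.3 Dense signals and the elicitation of λ

We now make an assumption on how the response depends on $X$.

**(C5)** The observed $\ell\in\mathcal L_n$ is conditionally independent of $X$ given $(X_{S_0},Xu)$. Here $S_0$ is a nonrandom set with $|S_0|=o(n)$. The nonrandom vector $u$ vanishes on $S_0$, has norm $0$ or $1$, and satisfies

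$$\max\big\{\|u_S\|:|S|\le\lceil n/\log(p/n)\rceil\big\}\to0.$$

This allows any response mechanism driven by $X\beta^*$, where $\beta^*$ is arbitrary on $S_0$ and proportional to the diffuse vector $u$ elsewhere. We call the signal *dense* if $S_0$ can be taken empty. One example has $s\ge cn$ nonzero coefficients of comparable size. Another has responses that depend only on latent attributes of the units, which also determine $K$.

Let $\mathcal N_\delta^0$ be the set of pairs $(\lambda,0)$ for which $\log J(\ell;\lambda,0)$ is within $\delta n$ of its supremum over $\lambda$.

**Theorem 3**—*Assume (C1)–(C5).*

i. *In both cases of Section 2.1,*
$$\log A(\ell)=\sup\{\Lambda(\ell;\lambda,\mu):0<\lambda\le\infty,\ \operatorname{supp}\mu\subset S_0\}+o_P(n).$$
*In particular, for a dense signal, $\log A(\ell)=\sup_\lambda\log J(\ell;\lambda,0)+o_P(n)$.*

ii. *For a dense signal in the setting of Theorem 2, both conclusions of that theorem hold for the observed $\ell$ with $\mathcal N^0_\delta$ in place of $\mathcal N_\delta$.*

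**Corollary 3.1:** *In the setting of Theorem 3(ii), let $\hat\lambda\in(0,\infty)$ maximize the IMR marginal likelihood. Suppose that for each $\epsilon>0$ there is a $\delta>0$ such that, with probability tending to one, $|\log(\lambda/\hat\lambda)|\le\epsilon$ throughout $\mathcal N_\delta^0$. Then*

$$n^{-1}\|\hat g_{BMA}-\hat g_{\hat\lambda,0}\|^2=o_P(1),$$

*and the posterior of $\{|\gamma|-\operatorname{df}(\hat\lambda)\}/n$ concentrates at zero in probability.*

In this situation, the sum over models can be replaced by one log-concave posterior and a search over one scalar.

## 4 The Gaussian Linear Model

The formula is explicit when $K=I_n$, $\omega=1$, $R=\infty$ and $\ell_y(\eta)=y'\eta-\|\eta\|^2/2$. Let $\mathrm{RSS}_S$ be the residual sum of squares of $y$ on $X_S$, and set

$$\zeta(D)=\max_{(1+c_0)^{-1}\le z\le1}\tfrac12\{\log z+D(1-z)\}.$$

**Theorem 4**—*Assume (C1)–(C3) in this model.*

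i. *Uniformly over $\|y\|\le L\sqrt n$,*
$$\log A(\ell_y)=\max_{S}\Big\{\frac{c_0(\|y\|^2-\mathrm{RSS}_S)}{2(1+c_0)}+n\zeta\Big(\frac{\mathrm{RSS}_S}n\Big)-|S|\log\frac pn\Big\}+o_P(n).$$

ii. *Let $y\sim N(X\beta^*,I_n)$, where $\beta^*$ has $s\to\infty$ nonzero entries of equal magnitude and $\|\beta^*\|^2=\rho\in(0,c_0]$ is fixed. If $s\log(p/n)/n\to\alpha\in[0,\infty]$, then*
$$\frac1n\log\frac{A(\ell_y)}{\sup_\lambda J(\ell_y;\lambda,0)}\ \xrightarrow{P}\ (\alpha_c-\alpha)_+,\qquad\alpha_c=\frac12\log(1+\rho)-\frac{\rho}{2(1+c_0)}>0.$$
*If $\alpha=\infty$, the posterior of $|\gamma|/n$ concentrates at $\rho/c_0$.*

Part (ii) shows that $n/\log(p/n)$ is the correct sparsity scale in (C5). When $\alpha=\infty$, the posterior model size reflects the strength of the signal and not the number of true effects. As $c_0\to\infty$, $\alpha_c$ tends to $\frac12\log(1+\rho)$. This is the all-or-nothing threshold of Reeves, Xu, and Zadik (2019), whose prior knows the sparsity and the effect size.

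## 5 Discussion

The IMR prior was introduced to repair a singular information matrix. In the regime studied here it also describes model averaging, up to a sparse shift. This supplies a derivation of its form and a reason to choose $\lambda$ by marginal likelihood.

The results are asymptotic and of first order. They concern log marginal likelihood per observation and mean squared differences of fitted values, not individual coefficients. The experiments of Gupta and Ibrahim (2009) did not have large $p/n$, so the theorems suggest an explanation of their findings without covering them.

We have not treated non-Gaussian columns, unbounded eigenvalues of $K$, unknown dispersion, Poisson regression, or a scale $c_0$ that grows with $n$. For nonconstant $\omega$ we have proved only the marginal likelihood statements, with the truncation and model weights of Section 2.1.

## Appendix A: Reductions

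"With high probability" (whp) means with probability tending to one. Constants do not depend on $n$ or $\ell$. They may depend on an accuracy parameter $\epsilon$, except for $C_0$. We use three standard facts (Ledoux (2001), Meckes (2019), and Vershynin (2018), respectively).

**(F1)** If a density $e^{-U}$ has $U-a\|\cdot\|^2/2$ convex, and $F$ is $\sigma$-Lipschitz, then $\log Ee^{\theta(F-EF)}\le\theta^2\sigma^2/(2a)$ for all real $\theta$.

**(F2)** Under Haar measure on $SO(n)$, $n\ge3$, a smooth function whose gradient has Frobenius norm at most $\sigma$ satisfies $P(|F-EF|>t)\le2e^{-cnt^2/\sigma^2}$.

**(F3)** If $\Gamma$ is an $N\times d$ standard Gaussian matrix and $d/N\to0$, then $\Gamma'\Gamma/N-I_d\to0$ in operator norm, in probability.

For $s\le n$, a ball of radius $O(\sqrt n)$ in $\mathbb R^s$ has volume, and number of integer points, at most $(Cn/s)^{s/2}$. We read this as $1$ when $s=0$. The quantity $(Cn/s)^s$ is always $e^{O(n)}$, and it is $e^{o(n)}$ uniformly for

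$$s\le s_n:=n/\sqrt{\log(p/n)}.$$

Also, $\binom ps\le(p/n)^s(en/s)^s$.

**Notation.** Put $w=\omega/c_0$, $W=\Omega/c_0$, $\psi(\eta)=\ell(\eta)-\frac12\eta'W(\eta)\eta$ and $f=1_{B_R}e^\psi$. For an $n\times k$ matrix $Y$ of rank $k$, let

$$h(Y)=(2\pi)^{-k/2}\int f(Yb)\,|Y'W(Yb)Y|^{1/2}db,\qquad Z_k=\binom pk^{-1}\sum_{|\gamma|=k}h(X_\gamma).$$

Then $h(Y)$ depends only on the column space of $Y$. Moreover $Z_0=1$ and $A(\ell)=\sum_kq_kZ_k$.

Let $\varphi_r$ be the $N(0,r^2K)$ density. For $r\ge0$ and $\eta\sim N(v,r^2K)$, define

$$G(r,v)=E\big[f(\eta)\,|I+r^2W(\eta)K|^{1/2}\big],\qquad G_i(r,v)=E\big[f(\eta)\,e_i(r^2W(\eta)K)^{1/2}\big].$$

Thus $G_i\le G\le\sum_{i=0}^nG_i$.

If $\Sigma$ has eigenvalues $\sigma_l\ge0$, then $e_i(\Sigma)/|I+\Sigma|$ is the probability that independent Bernoulli variables with means $\sigma_l/(1+\sigma_l)$ sum to $i$. Hoeffding's inequality gives

$$\frac{e_i(\Sigma)}{|I+\Sigma|}\le e^{-2(i-d)^2/n},\qquad d=\sum_l\frac{\sigma_l}{1+\sigma_l}.\tag{A.1}$$

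**The sample covariance.** Let $\hat G$ and $\hat G_i$ be defined with $\hat K=XX'/p$ in place of $K$. Factoring the $N(\mu,c_0\lambda^{-1}I_p)$ density out of $\pi_{\lambda,\mu}$ gives

$$J(\ell;\lambda,\mu)=\hat G(r,X\mu),\qquad r^2=c_0p/\lambda.$$

By (F3), whp $\varrho_n^{-2}K\preceq\hat K\preceq\varrho_n^2K$ for some $\varrho_n\downarrow1$. Comparing Gaussian densities then yields

$$\hat G(r,v)\le\varrho_n^{2n}G(\varrho_nr,v),\qquad G(r,v)\le\varrho_n^{2n}\hat G(\varrho_nr,v),\tag{A.2}$$

and likewise for $G_i$. Hence $\Lambda^*(\ell)=\log G^*+o(n)$ whp, uniformly in $\ell$, where

$$G^*=\sup_{r,\mu}(n/p)^{\|\mu\|_0}G(r,X\mu)\ge G(0,0)=1.$$

**Reduction to finite $R$.** Suppose $f$ is replaced by $1_{B_a}$, $a\ge1$. Then $h$, $G$ and (whp) $\hat G$ are at most $(Ca)^n$. For $h$, take $Y$ orthonormal. For $G$, bound the determinant by $C^n$ when $r\le1$, and bound its square root times the Gaussian density by $C^n$ when $r>1$.

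In the g-prior case, $\psi(\eta)\le L\sqrt n\|\eta\|-w\|\eta\|^2/2$. Summing over the shells $B_{a+1}\setminus B_a$ shows that $h$, $G$ and $J$ are at most $e^{Cn}$. It also shows that, for any $M$, the complement of $B_R$ contributes at most $e^{-Mn}$ once $R$ is large. Since $A\ge q_0=e^{-o(n)}$ and $G(0,0)=1$, it suffices to prove Theorems 1 and 3(i) for finite $R$.

Assume now that $R<\infty$. By (C2) and (C4), $\psi$ is $C\sqrt n$-Lipschitz on $B_R$, and so $G\le e^{Cn}$. There is therefore a constant $C_1$ such that

$$(n/p)^{\|\mu\|_0}G(r,X\mu)\le e^{-2n}\quad\text{if }\ \|\mu\|_0>\bar s:=C_1n/\log(p/n).\tag{A.3}$$

There are $e^{O(n)}$ supports of size at most $\bar s$.

**Reduction to weights bounded below.** By Cauchy–Binet, each of $|Y'WY|$, $e_i(r^2WK)$ and $|I+r^2WK|$ is a polynomial in the $w(\eta_l)$ with nonnegative coefficients and degree at most one in each. Since $\log w$ is Lipschitz, their logarithms are $C\sqrt n$-Lipschitz in $\eta$, uniformly in $Y$, $i$ and $r>0$.

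For the same reason, replacing $w$ by $\max(w,e^{-T})$ in these polynomials changes their logarithms on $B_R$ by at most

$$\sum_l(C+C|\eta_l|-T)_+\le C'n/T.$$

As $T$ is arbitrary, we may assume that $w$ is bounded below in the determinants. Fix $\kappa\ge1$ such that $w$ and the eigenvalues of $K$, and whp those of $\hat K$, lie in $[1/\kappa,\kappa]$.

**Lemma 1**—*Let $V=4\kappa^2R$. The following hold, also with $\hat K$ in place of $K$.*

(a) *If $\|v\|\ge V\sqrt n$, then $\varphi_r(\eta-v)\le\varphi_r(\eta)e^{-\|v\|^2/(4\kappa r^2)}$ on $B_R$ for $r>0$, and $G(r,v)\le G(r,0)$ for $r\ge0$.*

(b) *Let $r\ge r_1$, where $r_1^2\ge\kappa R^2/(2\epsilon)$. Then $\varphi_r(0)\le e^{\epsilon n}(r_1/r)^n\varphi_{r_1}(\eta)$ on $B_R$, and $G(r,v)\le e^{\epsilon n}G(r_1,0)$ for all $v$.*

(c) *Let $\epsilon\le1/4$, $\theta=1-\epsilon$ and $\delta_0=\epsilon R/(4\sqrt{2\kappa})$. If $0\le\tilde r^2-\theta^2r^2\le\delta_0^2$ and $\|\tilde v-\theta v\|\le\delta_0\sqrt n$, then*
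$$G(r,v)\le2e^{C_0\epsilon n}G^\circ(\tilde r,\tilde v),$$
*where $\circ$ restricts the expectation to $B^\circ=B_{(1-\epsilon/2)R}$.*

*Proof.* For (a), note that $v'K^{-1}v-2v'K^{-1}\eta\ge\|v\|^2/(2\kappa)$. For (b), use $\eta'K^{-1}\eta\le\kappa R^2n$ and $|I+r^2WK|\le(r/r_1)^{2n}|I+r_1^2WK|$.

For (c), let $\eta\sim N(v,r^2K)$ and $\xi\sim N(0,K)$ be independent, and put

$$\tilde\eta=\theta\eta+(\tilde v-\theta v)+(\tilde r^2-\theta^2r^2)^{1/2}\xi\sim N(\tilde v,\tilde r^2K).$$

The event $\|\xi\|^2\le2\kappa n$ has probability at least $1/2$. On it, $\eta\in B_R$ implies $\tilde\eta\in B^\circ$ and $\|\tilde\eta-\eta\|\le2\epsilon R\sqrt n$. Now use the Lipschitz bounds and $r\le\tilde r/\theta$. ∎

## Appendix B: The Upper Bound in Theorem 1

**Lemma 2**—*Let $S\subset\gamma$, $|S|=s$, $|\gamma|=k\le n$ and $i=(k-s-1)_+$. For each $\epsilon>0$,*

$$E[h(X_\gamma)\mid X_S]\le Cn\,e^{\epsilon n}(Cn/s)^{s/2}\sup_{r\ge0,\ v\in\operatorname{span}X_S}G_i(r,v).$$

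*Proof.* Replace $X_S$ by an orthonormal basis $U$ of its span. If $k=s$, the claim follows from the volume bound and $G_0(0,v)=f(v)$.

Otherwise let $j=k-s=i+1$, and write the coefficient vector as $(a,b)\in\mathbb R^s\times\mathbb R^j$. Fix $b$ and put $r=\|b\|$. After a rotation of the $j$ new columns, the matrix is $Y=[U,x,Y_1]$ and the linear predictor is $\eta=Ua+rx$. Here $x$ and the $i$ columns of $Y_1$ are independent $N(0,K)$.

Let $x_\perp=(I-UU')x$. A column operation and Fischer's inequality give

$$|Y'WY|\le\kappa^{s+1}\|x_\perp\|^2\,|Y_1'WY_1|.$$

The matrix $W=W(\eta)$ is independent of $Y_1$, and Cauchy–Binet gives $E(|Y_1'WY_1|\mid x)=i!\,e_i(WK)$.

Apply Jensen's inequality and integrate $b$ in polar coordinates. By the duplication formula for the gamma function, the resulting constant is

$$(2\pi)^{-j/2}\frac{2\pi^{j/2}}{\Gamma(j/2)}\sqrt{(j-1)!}=\Big\{\frac{2\,\Gamma((j+1)/2)}{\sqrt\pi\,\Gamma(j/2)}\Big\}^{1/2}\le j^{1/4}.$$

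Therefore

$$E[h(X_\gamma)\mid X_S]\le C^{s+1}n^{1/4}\int_0^\infty\!\!\int E\big[f(\eta)\,\|x_\perp\|\,e_i(r^2W(\eta)K)^{1/2}\big]\,da\,dr.\tag{B.1}$$

Take $r_1$ as in Lemma 1(b), and consider first $r\le r_1$. We have $\|x\|\varphi_1(x)\le C\sqrt n\,\varphi_{\sqrt{1+1/n}}(x)$. So the expectation in (B.1) is at most $C\sqrt n\,G_i(r_+,Ua)$, where $r_+=r\sqrt{1+1/n}$. The region $\|a\|\le V\sqrt n$ has volume at most $(Cn/s)^{s/2}$. By Lemma 1(a), the integral of $G_i(r_+,Ua)$ over its complement is at most $(8\pi\kappa r_1^2)^{s/2}G_i(r_+,0)$.

For $r>r_1$, use $\|x_\perp\|\le\|\eta\|/r\le R\sqrt n/r$ and

$$\int\varphi_r(\eta-Ua)\,da\le(2\pi\kappa r^2)^{s/2}\varphi_r(0).$$

By Lemma 1(b), this part of the double integral is at most

$$C^{s+1}\sqrt n\,e^{\epsilon n}G_i(r_1,0)\int_{r_1}^\infty(r/r_1)^{s+i-n}\frac{dr}r.$$

The last integral is at most $1$, because $s+i=k-1\le n-1$. ∎

The next lemma adapts the high-moment method for upper tails of Janson, Oleszkiewicz, and Ruciński (2004) and Harel, Mousset, and Samotij (2022).

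**Lemma 3**—*Fix $k\le n$ and an integer $m\ge1$. For $|S|\le k$, let $h_S=E[h(X_\gamma)\mid X_S]$, where $\gamma\supset S$ has size $k$. Put*

$$\Delta=\max_{|S|\le k}\binom{mn}{|S|}(n/p)^{|S|}h_S.$$

*Then $E(Z_k/\Delta)^m\le(n+1)^m$.*

*Proof.* Let $\Delta_T$ be the same maximum over $S\subset T$, so that $0<\Delta_T\le\Delta$. Draw independent uniform $k$-subsets $\gamma_1,\dots,\gamma_m$. Put $T_0=\emptyset$ and $T_l=\gamma_1\cup\dots\cup\gamma_l$. Then

$$E(Z_k/\Delta)^m\le E\prod_{l=1}^m\frac{h(X_{\gamma_l})}{\Delta_{T_{l-1}}}.$$

Condition on $\gamma_1,\dots,\gamma_{l-1}$ and on the columns in $T=T_{l-1}$. This fixes $\Delta_T$ and the first $l-1$ factors. Since $|T|\le mn$ and $P(S\subset\gamma_l)\le(n/p)^{|S|}$, the conditional mean of $h(X_{\gamma_l})$ is

$$\sum_{S\subset T,\ |S|\le k}P(\gamma_l\cap T=S)\,h_S\le(n+1)\Delta_T.$$

Apply this for $l=m,\dots,1$. ∎

By Markov's inequality, $Z_k\le(n+1)e^{\epsilon n}\Delta$ except with probability $e^{-m\epsilon n}$. For a large fixed $m$, this permits a union bound over $k$ and over the net in (C4). Passing between $\ell$ and a net point changes $Z_k$ and $G_i$ by a factor of at most $e^{\epsilon n}$.

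Now insert Lemma 2. Its factor $(Cn/s)^{s/2}$ and the binomial coefficient multiply to at most $(Cn/s)^{2s}$. This is $e^{o(n)}$ for $s\le s_n$. Terms with $s>s_n$ are at most $\exp\{Cn-n\sqrt{\log(p/n)}\}$. Hence whp, for all $k$ and $\ell$,

$$Z_k\le e^{-n}+e^{6\epsilon n}\sup\big\{(n/p)^{s}G_{(k-s-1)_+}(r,X\mu):r\ge0,\ \|\mu\|_0\le s\le s_n\big\}.\tag{B.2}$$

It follows that $A(\ell)\le2e^{6\epsilon n}G^*$, which is the upper bound.

## Appendix C: The Lower Bound in Theorem 1

The first lemma bounds the gradient of a log partition function by the overlap of two independent draws. This device comes from spin glass theory; see Chatterjee (2014).

**Lemma 4**—*Let $Y$ have $N>n$ independent $N_n(0,K)$ columns. Let $\nu$ be the law of a pair $(\tau,\beta)$, where $\tau$ is a uniform $j$-subset of $\{1,\dots,N\}$, $j\le n$, and $\beta$ is supported in $\tau$ with $\|\beta\|_\infty\le M_1/\sqrt n$. Let $\chi$ be $H\sqrt n$-Lipschitz with $\sup\chi-\inf\chi\le Hn$, and put $F=\log\int e^{\chi(Y\beta)}d\nu$. Then, for $t>0$,*

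$$P\big(F\le\log Ee^F-\sigma^2/2-t\big)\le e^{-t^2/(2\sigma^2)},\qquad\sigma^2=\frac{\kappa H^2M_1^2(2H+1)\,n}{\log(N/n)}.$$

*Proof.* By mollification we may take $\chi$ smooth. Write $Y=K^{1/2}\Gamma$ with $\Gamma$ standard Gaussian. Let $\langle\cdot\rangle$ denote the average over two independent draws from $e^{\chi(Y\beta)-F}d\nu$. Then

$$\|\nabla_\Gamma F\|^2=\big\langle\nabla\chi(Y\beta_1)'K\nabla\chi(Y\beta_2)\ \beta_1'\beta_2\big\rangle\le\kappa H^2M_1^2\,\big\langle|\tau_1\cap\tau_2|\big\rangle.$$

Under $\nu\otimes\nu$, conditionally on $\tau_1$,

$$E(N/n)^{|\tau_1\cap\tau_2|}=\sum_{S\subset\tau_1}(N/n-1)^{|S|}P(S\subset\tau_2)\le2^j\le e^n.$$

Each tilted draw has density at most $e^{Hn}$ with respect to $\nu$. Jensen's inequality therefore gives

$$\log(N/n)\,\big\langle|\tau_1\cap\tau_2|\big\rangle\le(2H+1)n.$$

This holds for every $\Gamma$, so $F$ is $\sigma$-Lipschitz. By (F1), $EF\ge\log Ee^F-\sigma^2/2$ and $P(F\le EF-t)\le e^{-t^2/(2\sigma^2)}$. ∎

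**Lemma 5**—*Fix $c,\epsilon,M>0$. Let $U$ be a fixed orthonormal $n\times s$ matrix with $s\le s_n$. Let $Y$ have $j\le(1-c)n$ independent $N_n(0,K)$ columns. For all large $n$, with probability at least $1-e^{-Mn}$,*

$$\big|[U,Y]'W(\eta)[U,Y]\big|\ge e^{-\epsilon n}j!\,e_j(W(\eta)K)\quad\text{for all }\eta\in B_R.\tag{C.1}$$

*Proof.* Both logarithms are $C\sqrt n$-Lipschitz in $\eta$, and $B_R$ has nets of size $e^{O(n)}$ at any fixed relative mesh. Since $\epsilon$ and $M$ are arbitrary, it suffices to treat one $\eta$.

Put $\Sigma=K^{1/2}WK^{1/2}$, $Y=K^{1/2}\Gamma$ and $Q=\Gamma(\Gamma'\Gamma)^{-1/2}$. The determinant in (C.1) is the Gram determinant of $[K^{-1/2}U,\Gamma]$ times the determinant of the compression of $\Sigma$ to the span of those columns. Using Gram–Schmidt for the first factor and a Schur complement for the second, it is at least

$$\kappa^{-3s}\,|Q'\Sigma Q|\prod_{l=0}^{j-1}\chi^2_{n-s-l},$$

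where the chi-square variables are mutually independent.

Their degrees of freedom $d$ exceed $cn/2$, and $E(\chi_d^2/d)^{-m}\le(1-2m/d)^{-m}$ for each fixed integer $m$. The product of these moment bounds is $O(1)$. Thus, except with probability $O(e^{-m\epsilon n/3})$, the chi-square product is at least

$$e^{-\epsilon n/3}\prod_{l<j}(n-s-l)=e^{-\epsilon n/3-o(n)}j!\binom nj.$$

The matrix $Q$ is distributed as $j$ columns of a Haar rotation. Cauchy–Binet and symmetry give $E|Q'\Sigma Q|=e_j(\Sigma)/\binom nj$. The gradient of $\log|Q'\Sigma Q|$ is $2\Sigma Q(Q'\Sigma Q)^{-1}$, of Frobenius norm at most $2\kappa^4\sqrt n$. By (F2), this logarithm deviates from its mean by more than $t$ with probability at most $2e^{-c't^2}$. In particular its mean is within $O(1)$ of $\log E|Q'\Sigma Q|$. Hence

$$|Q'\Sigma Q|\ge e^{-\epsilon n/3}e_j(\Sigma)\Big/\binom nj$$

except with probability $e^{-c''n^2}$. Take $m$ large and combine the two bounds. ∎

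We now prove the lower bound. Fix $\epsilon\le1/4$.

**Step 1: discretization.** By (A.3) and Lemma 1(a),(b), we may restrict the supremum $G^*$ to $\|\mu\|_0\le\bar s$, $r\le r_1$ and $\|X\mu\|\le V\sqrt n$. This costs a factor $e^{\epsilon n}$.

For a support $S$ of size $s\le\bar s$, let $U$ be the Gram–Schmidt basis of $X_S$. By Lemma 1(c), at a further cost of $2e^{C_0\epsilon n}$, we may replace $G$ by $G^\circ$ and assume that

- $r^2$ is a positive integer multiple of $\delta_0^2$, with $r\le r_1+\delta_0$;
- $v=Ua_0$, with $a_0\in\mathbb Z^s$ and $\|a_0\|\le(V+1)\sqrt n$.

We also restrict $\ell$ to the net in (C4). There are $e^{O(n)}$ choices of $(S,r,a_0,\ell)$. It is therefore enough to prove, for each choice and each fixed $M$, that

$$A(\ell)\ge e^{-6\epsilon n}(n/p)^sG^\circ(r,v)\tag{C.2}$$

except with probability $O(e^{-Mn})$. We condition on $X_S$. Since $A\ge q_0$, we may assume $G^\circ(r,v)\ge e^{-n}$.

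**Step 2: the model size.** Choose $j$ with $G_j^\circ(r,v)\ge G^\circ(r,v)/(n+1)$. The eigenvalues of $r^2WK$ lie in a fixed compact subset of $(0,\infty)$. So (A.1) forces $cn\le j\le(1-c)n$ for some $c>0$ and all large $n$.

**Step 3: the coefficients.** Let

$$\mathcal D=\{b\in\mathbb R^j:r\le\|b\|\le(1+\epsilon)r,\ \|b\|_\infty\le M_1/\sqrt n\}.$$

For a large constant $M_1$,

$$\operatorname{vol}\mathcal D\ge e^{-\epsilon n}(2\pi er^2/j)^{j/2}.\tag{C.3}$$

To see this, take $b=(1+\epsilon)rz/\sqrt j$ with $z$ standard normal. Choose $T$ so that $P(|z_1|\le T)\ge e^{-\epsilon/2}$ and $E(z_1^2\mid|z_1|\le T)\in((1+\epsilon)^{-2},1)$. Conditioning on $\|z\|_\infty\le T$ and using the law of large numbers gives $P(b\in\mathcal D)\ge e^{-\epsilon n}$. On $\|b\|\ge r$, every centered isotropic Gaussian density is at most $(2\pi er^2/j)^{-j/2}$. This proves (C.3).

**Step 4: concentration.** On $B_R$ put

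$$\Psi(\eta)=\psi(\eta)+\tfrac12\log e_j(r^2W(\eta)K).$$

This function is $C\sqrt n$-Lipschitz, and $|\Psi|\le C_2n$. With $P_R$ the projection onto $B_R$, define

$$\chi(x)=\Psi(P_R(v+x))-(C_2+3)\,n\min\Big\{1,\frac{4\operatorname{dist}(v+x,B^\circ)}{\epsilon R\sqrt n}\Big\}.$$

Apply Lemma 4 to the columns outside $S$, with the coefficients on $\tau$ uniform on $\mathcal D$. Since $\varphi_{\|b\|}\ge(1+\epsilon)^{-n}\varphi_r$ for $b\in\mathcal D$, we have $Ee^F\ge e^{-\epsilon n}G_j^\circ(r,v)$. Also $\sigma^2=o(n)$. Taking $t=\epsilon n$ shows that, except with probability $e^{-Mn}$,

$$e^F\ge e^{-3\epsilon n}G^\circ(r,v)\ge e^{-2n}.\tag{C.4}$$

Call $\tau$ *good* if (C.1) holds with $Y=X_\tau$. By Lemma 5 and Markov's inequality, except with probability $e^{-Mn}$, the fraction of $\tau$ that are not good is at most $e^{-(C_2+3)n}$. These contribute at most $e^{-3n}$ to $e^F$. Pairs $(\tau,b)$ with $v+X_\tau b\notin B_{(1-\epsilon/4)R}$ also contribute at most $e^{-3n}$. The remaining pairs therefore contribute at least $e^F/2$.

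**Step 5: summation over models.** For a remaining pair, and for $a$ in the unit cube centered at $a_0$, the point $Ua+X_\tau b$ is within $\sqrt s=o(\sqrt n)$ of $v+X_\tau b$. It thus lies in $B_R$. By (C.1), the integrand of $h([U,X_\tau])$ there is at least

$$e^{-\epsilon n/2-o(n)}(2\pi r^2)^{-j/2}\sqrt{j!}\;e^{\chi(X_\tau b)}.$$

Integrate over $a$ and $b$, and use (C.3) and $j!\ge(j/e)^j$. The average of $h(X_{S\cup\tau})$ over $\tau$ is then at least $e^{-2\epsilon n}e^F$. Finally, $s+j\le n$ and

$$\binom{p-s}j\Big/\binom p{s+j}\ge(j/p)^s=e^{-o(n)}(n/p)^s.$$

Together with (C3) and (C.4), this gives (C.2). Since $\epsilon$ is arbitrary, Theorem 1 is proved. Corollary 1.1 follows by taking $\mu=0$. ∎

## Appendix D: Proof of Theorem 2

We may take $g$ to be $1$-Lipschitz with $g(0)=0$. The enlarged family $\{\ell+t'g:\ell\in\mathcal L_n,\ \|t\|\le\sqrt n\}$ satisfies (C4), so Theorem 1 applies to it. Under $\pi_{\lambda,\mu}$, the posterior of $\eta$ is $w$-strongly log-concave or is a point mass. Jensen's inequality and (F1) give

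$$t'\hat g_{\lambda,\mu}\le\log\frac{J(\ell+t'g;\lambda,\mu)}{J(\ell;\lambda,\mu)}\le t'\hat g_{\lambda,\mu}+\frac{\|t\|^2}{2w}.\tag{D.1}$$

(i) Fix $\|t\|=\sqrt n$ and write $\Lambda_\theta=\Lambda(\ell+\theta t'g;\lambda,\mu)$. This is convex in $\theta$, and is at most $Cn$ on $[-1,1]$. Recall that $\Lambda^*=\Lambda^*(\ell)\ge0$.

On $\mathcal N_\delta$, convexity gives $t'\hat g_{\lambda,\mu}\ge\Lambda_0-\Lambda_{-1}\ge-(C+\delta)n$. Off $\mathcal N_\delta$, it gives $\Lambda_\theta\le\Lambda^*-\delta n+\theta(C+\delta)n$ for $\theta\in[0,1]$. Combining these bounds with (D.1), for $0<\theta\le\delta/\{2(C+\delta)\}$,

$$\Lambda^*(\ell+\theta t'g)\le\Lambda^*+\theta\sup_{\mathcal N_\delta}t'\hat g_{\lambda,\mu}+\frac{\theta^2n}{2w}.$$

By Jensen's inequality, $\theta t'\hat g_{BMA}\le\log A(\ell+\theta t'g)-\log A(\ell)$. Theorem 1 now yields, uniformly in $t$ and $\ell$,

$$t'\hat g_{BMA}\le\sup_{\mathcal N_\delta}t'\hat g_{\lambda,\mu}+\frac{\theta n}{2w}+o_P(n).$$

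By separation, the distance to the convex hull is at most $\theta\sqrt n/(2w)+o_P(\sqrt n)$. Since $\theta$ can be arbitrarily small, (i) follows.

(ii) Choose $R$ so that truncation changes each $Z_k$ by at most $e^{-n}$. As $W$ is constant, (A.1) gives

$$\hat G_i(r,X\mu)\le J(\ell;\lambda,\mu)\exp\{-(i-\operatorname{df}(\lambda))^2/n\}.$$

Insert this and (A.2) into (B.2), where $|i-k|\le s_n+1$. Suppose $k$ is more than $\delta n$ from $\operatorname{df}(\lambda)$ for every $(\lambda,\mu)\in\mathcal N_\delta$. Treating pairs inside and outside $\mathcal N_\delta$ separately, we obtain

$$Z_k\le2e^{-n}+\exp\{\Lambda^*+7\epsilon n-n\min(\delta,\delta^2/2)\}.$$

Take $\epsilon$ small, sum over these $k$, and divide by $A(\ell)=e^{\Lambda^*+o_P(n)}$. ∎

## Appendix E: Proof of Theorem 3 and Corollary 3.1

First, there is a constant $C_3$ such that whp

$$\sqrt n\,\|\mu\|/C_3\le\|X\mu\|\le C_3\sqrt n\,\|\mu\|\quad\text{whenever }\|\mu\|_0\le\bar s.\tag{E.1}$$

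Indeed, $X\mu\sim N(0,K)$ for a unit vector $\mu$. So for any $M$ and a large enough $C_3$, the ratio $\|X\mu\|/\sqrt n$ leaves $[2/C_3,C_3/2]$ with probability at most $e^{-Mn}$. There are $e^{O(n)}$ supports, and the unit sphere of each has a $C_3^{-2}$-net of size $e^{o(n)}$. A union bound gives (E.1).

(i) Let $G^*_0\ge1$ be the supremum $G^*$ restricted to $\operatorname{supp}\mu\subset S_0$. It is measurable with respect to $\mathcal F=\sigma(X_{S_0},Xu,\ell)$. Write $\mu=\mu_0+\mu_1$ for the parts of $\mu$ on and off $S_0$.

We claim that for each $r_1$ there is a $c_1>0$ such that, for every $\epsilon>0$, whp

$$(n/p)^{\|\mu\|_0}G(r,X\mu)\le\exp\{\epsilon n-c_1n\|\mu_1\|^2\}\,G_0^*\tag{E.2}$$

for all $r\le r_1$ and all $\mu$ with $\|\mu\|_0\le\bar s$ and $\|X\mu\|\le V\sqrt n$. Given (A.2), (A.3), Lemma 1(a),(b) and Theorem 1, this proves (i).

By (E.1), these $\mu$ have norm at most $C_3V$. Let $\mathcal M$ be the set of $\bar s$-sparse vectors in $n^{-1/2}\mathbb Z^p$ of norm at most $C_3V+1$. The counting bounds of Appendix A and $2^{|S_0|}=e^{o(n)}$ give

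$$\sum_{\tilde\mu\in\mathcal M}(n/p)^{\|\tilde\mu_1\|_0}=e^{o(n)}.\tag{E.3}$$

For $\tilde\mu\in\mathcal M$, put $d=\tilde\mu_1-(u'\tilde\mu_1)u$ and $\tilde v=X\tilde\mu_0+Xd$. By (C5), $u'\tilde\mu_1=o(1)$ uniformly, because the support splits into boundedly many sets of the size allowed there. Hence $\|\tilde v-X\tilde\mu\|=o(\sqrt n)$ whp, uniformly over $\mathcal M$.

The vector $d$ vanishes on $S_0$ and is orthogonal to $u$. Thus $Xd\sim N(0,\|d\|^2K)$ is independent of $\mathcal F$. Averaging over $Xd$ increases the Gaussian variance in $G$ but leaves its determinant unchanged. For $\tilde r\le r_1+R$, it follows that

$$E[G(\tilde r,\tilde v)\mid\mathcal F]\le e^{-2c_1n\|d\|^2}\,G\big((\tilde r^2+\|d\|^2)^{1/2},X\tilde\mu_0\big).$$

Here $c_1$ is chosen so that

$$\frac{1+\tilde r^2a}{1+(\tilde r^2+\|d\|^2)a}\le e^{-4c_1\|d\|^2}$$

for $a\in[\kappa^{-2},\kappa^2]$, over the bounded ranges of $\tilde r$ and $\|d\|$. It does not depend on $\epsilon$.

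By (E.3) and Markov's inequality, whp

$$(n/p)^{\|\tilde\mu\|_0}G(\tilde r,\tilde v)\le e^{\epsilon n-2c_1n\|d\|^2}G_0^*$$

for all $\tilde\mu\in\mathcal M$ and all $\tilde r$ in the finite grid of Appendix C. Given $\mu$, obtain $\tilde\mu$ by rounding $(1-\epsilon)\mu$. This does not enlarge the support, and it moves the vector by at most $\sqrt{\bar s/n}=o(1)$. Apply (E.1) and Lemma 1(c), and note that $2\|d\|^2\ge\|\mu_1\|^2-o(1)$ for $\epsilon\le1/4$. This gives (E.2) with $(C_0+2)\epsilon$ in place of $\epsilon$, which suffices.

(ii) Fix $\epsilon\in(0,1)$. We show that for a small $\delta'\le\epsilon$, whp every $(\lambda,\mu)\in\mathcal N_{\delta'}$ has a partner $(\tilde\lambda,0)$ with $|\operatorname{df}(\lambda)-\operatorname{df}(\tilde\lambda)|\le\epsilon n$ and

$$J(\ell+t'g;\lambda,\mu)\le e^{\epsilon n}J(\ell+t'g;\tilde\lambda,0)\quad\text{for all }\|t\|\le\sqrt n.\tag{E.4}$$

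By Cauchy–Schwarz, the left side is at least $J(\ell;\lambda,\mu)^2/J(\ell-t'g;\lambda,\mu)\ge e^{-Cn}$. Truncation at a large fixed $R$ therefore changes it by a factor of at most $2$. We apply Lemma 1 with $\hat K$, with an accuracy parameter $\epsilon'$ much smaller than $\epsilon$, and with $r_1$ large. There are three cases.

- If $r>r_1$, take $\tilde r=r_1$ and use part (b). The degrees of freedom differ by at most $Cn/r_1^2$.
- If $r\le r_1$ and $\|X\mu\|\ge V\sqrt n$, take $\tilde r=r$ and use part (a).
- Otherwise (A.2), (A.3) and (E.2), applied with $2r_1$, give $\|\mu\|^2\le2\delta'/c_1$. For small $\delta'$, (E.1) then allows part (c) with $\tilde v=0$ and $\tilde r=(1-\epsilon')r$. The degrees of freedom differ by at most $C\epsilon'n$.

This proves (E.4). Taking $t=0$ shows that $(\tilde\lambda,0)\in\mathcal N^0_{2\epsilon}$. Also $J(\ell;\tilde\lambda,0)\le e^{\Lambda^*}\le e^{\epsilon n}J(\ell;\lambda,\mu)$. Hence (D.1) gives

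$$t'(\hat g_{\lambda,\mu}-\hat g_{\tilde\lambda,0})\le2\epsilon n+\|t\|^2/(2w).$$

Maximizing over $\|t\|=\sqrt{\epsilon n}$, we find

$$\|\hat g_{\lambda,\mu}-\hat g_{\tilde\lambda,0}\|\le\{2+1/(2w)\}\sqrt{\epsilon n}.\tag{E.5}$$

Apply Theorem 2 with $\delta'$. Since $\epsilon\le\delta/2$ is arbitrary, (ii) follows.

For Corollary 3.1, choose $\delta\le\epsilon$ as in its hypothesis and let $(\lambda,0)\in\mathcal N^0_\delta$. Comparing Gaussian densities gives (E.4) for $\lambda$ and $\hat\lambda$, with the larger one on the left. Their marginal likelihoods differ by a factor of at most $e^{\epsilon n}$, so (E.5) follows as before. Also $|\operatorname{df}(\lambda)-\operatorname{df}(\hat\lambda)|\le\epsilon n$. Now use (ii). ∎

## Appendix F: Proof of Theorem 4

Put $a=1+1/c_0$ and $z=(1+r^2/c_0)/(1+ar^2)$. As $r$ ranges over $[0,\infty)$, $z$ ranges over $((1+c_0)^{-1},1]$. A Gaussian integral gives

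$$\log G(r,v)=\frac{\|y\|^2-\|y-av\|^2}{2a}+\frac n2\log z+\frac{1-z}2\|y-av\|^2.$$

Since $1-z<1/a$, the best $v\in\operatorname{span}X_S$ has $\|y-av\|^2=\mathrm{RSS}_S$. Part (i) follows from Theorem 1 and (A.2).

For (ii), note that $\|y\|^2/n\to1+\rho$ in probability. We may thus replace $\ell_y$ by $0$ on the negligible event $\|y\|^2>(2+\rho)n$, so that (C4) holds. The case $v=0$ above gives

$$n^{-1}\sup_\lambda\log J(\ell_y;\lambda,0)\xrightarrow{P}\zeta(1+\rho)=\tfrac12\{\rho-\log(1+\rho)\}.$$

If $\alpha<\infty$, then $s=o(n)$. Apply Theorem 3(i) with $S_0=\operatorname{supp}\beta^*$ and $u=0$. Apply (F3) to $X_{S_0}$ augmented by the noise vector. Uniformly over $S\subset S_0$, this gives $\mathrm{RSS}_S/n=1+\rho(1-x)+o_P(1)$, where $x=|S|/s$. The objective in (i), divided by $n$, is therefore

$$\frac{c_0\rho x}{2(1+c_0)}+\zeta(1+\rho-\rho x)-\alpha x+o_P(1).$$

The limit is convex in $x$, so its maximum is at $x=0$ or $x=1$. Since $\zeta(1)=0$, the value at $1$ minus the value at $0$ is $\alpha_c-\alpha$. Positivity of $\alpha_c$ follows from $\log(1+\rho)>\rho/(1+\rho)$.

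If $\alpha=\infty$, then (C5) holds with $S_0=\emptyset$ and $u=\beta^*/\|\beta^*\|$. Theorem 3(i) gives the limit $0$. The maximizer in $\zeta(1+\rho)$ is unique and equals $z=1/(1+\rho)$. Moreover $\operatorname{df}(\lambda)/n=(1/z-1)/c_0+o_P(1)$, uniformly in $\lambda$. By (A.2) and Theorem 3(ii), the posterior of $|\gamma|/n$ concentrates at $\rho/c_0$. ∎
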